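# Limits of Learning Structured Transforms Across Spaces with Cost-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-regularized optimal transport aligns two measures by learning a linear transform between their spaces, under a sparse or low-rank penalty of strength $\lambda$. The penalty is meant to lower the effective dimension of the problem. We determine how far it can do so, for measures on unit balls and without entropic smoothing. Some optimal transform always has rank at most $r_\lambda$, the largest integer that exceeds neither ambient dimension and lies below $1/\lambda$ ($\ell_1$ and nuclear penalties), $1/\lambda^2$ ($\ell_{1,2}$) or $1/\sqrt{2\lambda}$ (rank). Suppose that the optimal transform has rank at most $r\le r_\lambda$, and that the objective grows quadratically away from it with a small fixed constant. For $r\ge3$, the minimax error for estimating it from $n$ unpaired samples is $n^{-1/\max(r,4)+o(1)}$, uniformly in the ambient dimensions. Rank one has the parametric rate in fixed dimension. At rank two the exponent lies in $[1/4,1/3]$, and equals $1/4$ if both dimensions are at least three and the penalty is not $\ell_1$. The results include the inner-product Gromov–Wasserstein problem. Our hard instances hide a large-scale circulation of mass in an optimal plan.

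## 1 Introduction

Optimal transport (OT) needs a ground cost, and there is no canonical one between spaces of different dimensions. Sebbouh, Cuturi and Peyré (2024) learn a cost $-\langle Mx,y\rangle$ together with the transport plan. A Frobenius penalty on $M$ gives the inner-product Gromov–Wasserstein problem (GW-IP). Adding a sparse or low-rank penalty gives a structured transform, which selects features and enters the definition of their Monge maps.

**What does structure buy?** Those authors motivate the penalties statistically, as a way to reduce the effective dimension of OT (their §3.2). They do not quantify the gain. Two questions follow: which dimension does a given penalty leave, and how accurately can the transform be learned?

**A finite-dimensional target.** One might expect the second question to have a favorable answer. The transform is a matrix, computed by a proximal step from a cross-moment of the optimal plan. If the objective has a well-separated minimizer, this suggests an error of $n^{-1/2}$, or at worst the error $n^{-2/d}$ of the optimal value in dimension $d$. We show that the error can be the square root of the latter.

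**Contributions.** We consider measures on unit balls, a fixed penalty strength, and no entropic term.

- We compute the largest rank $r_\lambda$ that each of the four penalties of Sebbouh et al. can leave (Proposition 2.2; sharpness follows from the constructions).
- Under quadratic growth with a small fixed constant, we prove that no estimator learns a transform of rank $r\in[4,r_\lambda]$ faster than $(n\log n)^{-1/r}$. The empirical minimizer matches this up to logarithms, with constants free of the ambient dimensions (Theorem 2.4).
- In the same setting, the parametric rate already fails at rank two. At rank three the exponent is $1/4$, so the rate is slower than $n^{-1/r}$. The same holds at rank two if both dimensions are at least three and the penalty is not $\ell_1$.
- Without any growth assumption, we obtain the minimax exponent of the excess objective when $r_\lambda\ge3$ (Corollary 2.5).

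The closest results concern optimal *values*. Zhang et al. (2024) proved the rate $n^{-2/d}$ for the squared GW distance when $d=\min(d_x,d_y)>4$. Kato and Wang (2025, 2026) proved minimax lower bounds of order $(n\log n)^{-2/d}$, building on Niles-Weed and Rigollet (2022). Kato and Wang (2025) also treat the values of the alignment problems of Pal et al. (2025). Such bounds say nothing about minimizers, since two instances can have different values and the same minimizer. Recovery of an alignment has been studied in Gaussian models (Han et al., 2023; Even et al., 2024). We know of no earlier minimax bound for the transform in the nonparametric problem.

Our dimension-free upper bounds adapt the duality argument of Chizat et al. (2020) and Hundrieser et al. (2024). Our lower bounds borrow moment matching from support-size estimation (Wu and Yang, 2019), a Peierls-type path count from percolation, and the idea behind Whitney's (1935) function that is nonconstant on an arc of critical points.

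**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The set of couplings of $\alpha$ and $\beta$ is $\Pi(\alpha,\beta)$, and $C(\pi)=\int yx^\top d\pi$. We set $J=e_2e_1^\top-e_1e_2^\top$. Constants $c,C>0$ may change from line to line and never depend on $n,d_x,d_y$.

## 2 The Effective Dimension of Cost-Regularized OT

Let $\alpha,\beta$ be probability measures on the closed unit balls of $\mathbb R^{d_x},\mathbb R^{d_y}$, and let $\lambda\ge0$. The penalty $g$ is one of the following: the entrywise $\ell_1$ norm, the sum of column norms $\ell_{1,2}$, the nuclear norm, or the rank.

**Problem 2.1** (Sebbouh et al., 2024, §3.2, with $\varepsilon=0$). Minimize over $M\in\mathbb R^{d_y\times d_x}$
$$
F(M)=\tfrac12\|M\|^2+\lambda g(M)-h(M),\qquad h(M)=\max_{\pi\in\Pi(\alpha,\beta)}\langle M,C(\pi)\rangle .
$$

The case $\lambda=0$ is GW-IP. Minimizers exist because $F$ is lower semicontinuous and coercive. If $M$ is one and $\pi$ attains $h(M)$, then $M\in\operatorname{prox}_{\lambda g}(C(\pi))$, and every element of this set is a minimizer. In particular $\|M\|\le1$.

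### 2.1 The rank left by a penalty

Set $\theta=\lambda$ for the $\ell_1$ and nuclear penalties, $\theta=\lambda^2$ for $\ell_{1,2}$, and $\theta=\sqrt{2\lambda}$ for the rank. Define
$$
r_\lambda=\max\{k\in\mathbb N_0:\ k\le\min(d_x,d_y),\ k\theta<1\}.
$$

**Proposition 2.2.** *Some minimizer of $F$ has rank at most $r_\lambda$. If $g$ is a norm, every minimizer does.*

*Proof.* The matrix $C=C(\pi)$ has nuclear norm at most $\int|x||y|\,d\pi\le1$. Let $k\ge1$ be the least rank in $\operatorname{prox}_{\lambda g}(C)$.

For the nuclear and rank penalties, $C$ has $k$ singular values above $\theta$, so $k\theta<1$. For $\ell_{1,2}$, it has $k$ columns of norm above $\lambda$, so $k\lambda^2<\|C\|^2\le1$. For $\ell_1$, a nonzero $k\times k$ minor of the proximal point gives $k$ entries of $C$, in distinct rows and columns, of modulus above $\lambda$. Pairing $C$ with the corresponding signed partial permutation matrix gives $k\lambda<1$. ∎

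### 2.2 Minimax rates

We observe $n$ independent points from each of $\alpha$ and $\beta$, the two samples being independent. The transform need not be identifiable, so we restrict attention to well-posed instances.

**Definition 2.3.** The class $\mathcal P_r(\kappa)$ consists of the pairs $(\alpha,\beta)$ for which some $M^\star$ of rank at most $r$ satisfies
$$
F(M)\ge F(M^\star)+\kappa\|M-M^\star\|^2\qquad\text{for all }M .
$$
Its minimax risk is $\mathfrak M_n(r,\kappa)=\inf_{\hat M}\sup_{\mathcal P_r(\kappa)}\mathbb E\|\hat M-M^\star\|$, where the infimum runs over all estimators.

**Theorem 2.4.** *Fix $g$, $\lambda$ and $1\le r\le r_\lambda$. There is $\kappa_0=\kappa_0(g,\lambda,r)>0$ such that, for $0<\kappa\le\kappa_0$ and $n\ge n_0$, the risk $\mathfrak M_n(r,\kappa)$ obeys the following bounds up to constant factors.*

| Case | Lower bound | Upper bound |
|---|---|---|
| $r\ge5$ | $(n\log n)^{-1/r}$ | $n^{-1/r}$ |
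| $r=4$ | $(n\log n)^{-1/4}$ | $n^{-1/4}\sqrt{\log n}$ |
| $r=3$ | $n^{-a}$, for any $a>1/4$ | $n^{-1/4}\sqrt{\log n}$ |
| $r=2$, with $d_x,d_y\ge3$, and $g\ne\ell_1$ or $\lambda=0$ | $n^{-a}$, for any $a>1/4$ | $n^{-1/4}\sqrt{\log n}$ |
| $r=2$, in general | $n^{-1/3}$ | $n^{-1/4}\sqrt{\log n}$ |
| $r=1$ | $n^{-1/2}$ | $\sqrt{(d_x+d_y)/n}$ |

*The constants and $n_0$ depend only on $g,\lambda,r,\kappa,a$. The upper bounds are attained by a minimizer of the empirical objective $F_n$ over $\{\operatorname{rk}M\le r,\ \|M\|\le1\}$.*

By Proposition 2.2, the constraint can be dropped when $r=r_\lambda$, provided that a solution of least rank is chosen. The estimator is then a global solution of the empirical problem of Sebbouh et al.

**Corollary 2.5.** *If $r_\lambda\ge3$, then over all pairs of measures on the unit balls,*
$$
\inf_{\hat M}\sup_{\alpha,\beta}\ \mathbb E\big[F(\hat M)-\min F\big]=n^{-2/\max(r_\lambda,4)+o(1)} .
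$$

**A staircase in $\lambda$.** In high dimension the exponent is a step function of the penalty strength. At $\lambda=0.1$, for example, the worst-case error of the transform is about $n^{-1/9}$ with the $\ell_1$ or nuclear penalty, and $n^{-1/99}$ with $\ell_{1,2}$. For balls of radii $\rho_x,\rho_y$ and a norm penalty, replace $\lambda$ by $\lambda/(\rho_x\rho_y)$.

Appendix A proves the upper bounds, the rank-one case and the corollary. The next two sections give the lower bounds for $r\ge2$.

## 3 From Transport Plans to Transforms

We need indistinguishable instances whose minimizers differ and whose objectives both grow quadratically. We reduce this to a question about quadratic OT, in which the penalty plays no role.

Let $p\in\{r,r+1\}$, and let $Q=[I_r\ 0]\in\mathbb R^{r\times p}$ be the projection on the first $r$ coordinates.

**Definition 3.1.** A *gadget* is a pair $(\mu,\nu)$ of finitely supported probability measures on the balls of radius $3$ in $\mathbb R^p$ and $\mathbb R^r$. Put $\operatorname{cost}(\gamma)=\int|Q\xi-\zeta|^2d\gamma(\xi,\zeta)$. The gadget is *$(K,\delta)$-stable at* $\gamma^\star\in\Pi(\mu,\nu)$ if every coupling $\gamma$ satisfies
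$$
X^2+\delta X\le K\big(\operatorname{cost}(\gamma)-\operatorname{cost}(\gamma^\star)\big),\qquad X=\|C(\gamma)-C(\gamma^\star)\| .
$$

**Definition 3.2.** A *hard family of size $\delta=\delta_n$* consists of constants $K\ge1$ and $j\in\{2,3\}$, with $j\le p$, and, for each large $n$, two random gadgets $G^0,G^1$ and two sets of gadgets $\mathcal G^0,\mathcal G^1$. We require $\mathbb P(G^\omega\in\mathcal G^\omega)\to1$ for $\omega=0,1$, and the following conditions, uniformly over these sets.

1. Every gadget in $\mathcal G^0\cup\mathcal G^1$ is $(K,\delta)$-stable at some $\gamma^\star$.
2. Between any two such gadgets, the means of $\mu$ and of $\nu$ differ by $o(\delta)$, and the matrices $C(\gamma^\star)$ differ by at most $K\delta$.
3. If one is in $\mathcal G^1$ and the other in $\mathcal G^0$, the difference $D$ of these matrices has $|D_{1j}|\ge\delta/K$. If $j\le r$, also $D_{jj}=o(\delta)$.
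4. The two mixture laws of $n$ samples from $\mu$ and $n$ samples from $\nu$ are at total variation distance at most $1/2$.

**Proposition 3.3.** *Let $2\le r\le r_\lambda$. If $p=r+1$, assume also that $d_x,d_y\ge p$, and that $g\ne\ell_1$ or $\lambda=0$. There is $\kappa_0(g,\lambda,r)>0$ such that every hard family of size $\delta_n$ gives*
$$
\mathfrak M_n(r,\kappa)\ge c\,\delta_n\qquad\text{for }\kappa\le\kappa_0\text{ and large }n,
$$
*where $c$ depends only on $g,\lambda,r,K$.*

The proof, in Appendix B, inserts a small copy of the gadget into a fixed pair of measures whose transform has rank $r$. The coordinates of the copy must be adapted to the transform of the resulting instance, which itself depends on the copy. A fixed-point argument resolves this circularity.

## 4 Hard Instances

### 4.1 Taut chains

A mass of order $n^{-1/2}$ can be moved between two heavy atoms without being detected. We force the optimal plan to absorb this change by shifting a whole chain of light atoms.

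Call points $\zeta_0,\dots,\zeta_N$ in the planar disc of radius $2$ an *$(s,\Lambda)$-taut chain* if
$$
s\le|\zeta_{i+1}-\zeta_i|\le\Lambda s,\qquad |\zeta_l-\zeta_i|^2\ge\sum_{k=i}^{l-1}|\zeta_{k+1}-\zeta_k|^2\quad(i<l).
$$
Let $\xi_i$ be the midpoint of $\zeta_i$ and $\zeta_{i+1}$. If $p=3$, give $\xi_i$ a third coordinate $\sigma_i\in\{\pm1\}$. All other missing coordinates are zero. For $\omega\in\{0,1\}$, set
$$
\mu=\frac1{2N}\sum_{i<N}\delta_{\xi_i}+\frac{\delta_{\zeta_0}+\delta_{\zeta_N}}4,\qquad
\nu^\omega=\frac1{2N}\sum_{i<N}\delta_{\zeta_{i+\omega}}+\frac{\delta_{\zeta_0}+\delta_{\zeta_N}}4 .
$$
Let $T^\omega$ send $\xi_i$ to $\zeta_{i+\omega}$ and fix $\zeta_0,\zeta_N$.

**Lemma 4.1.** *The gadget $(\mu,\nu^\omega)$ is $(K,s)$-stable at the plan induced by $T^\omega$, with $K$ depending only on $\Lambda$.*

*Proof.* By reversing the chain, assume $\omega=0$, and write $T=T^0$. The third coordinate adds a constant to the cost, so we compute costs in the plane.

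Sending $\xi_i$ to $\zeta_l$ instead of $\zeta_i$ costs an additional
$$
\tfrac12\big(|\zeta_l-\zeta_i|^2+|\zeta_l-\zeta_{i+1}|^2-|\zeta_{i+1}-\zeta_i|^2\big).
$$
This vanishes for $l=i+1$. For $l\notin\{i,i+1\}$, tautness shows that one of the first two terms is at least the third. The first two terms are also comparable, within a factor $(1+\Lambda)^2$. The additional cost is therefore at least $c|\zeta_l-\zeta_i|^2$. In particular, the atoms of $\mu$ are distinct.

Let $\gamma$ be a coupling with excess cost $E$. Let $\Omega$ be the set of pairs that are neither of the form $(\xi,T\xi)$ nor of the form $(\xi_i,\zeta_{i+1})$. The preceding bound, which is immediate for the two heavy sources, gives $\int_\Omega|\zeta-T\xi|^2d\gamma\le CE$.

Put $\iota(\zeta_l)=l$. The marginal constraints give $\int(\iota(\zeta)-\iota(T\xi))\,d\gamma=0$. By tautness, the mass on the pairs $(\xi_i,\zeta_{i+1})$ is thus at most
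$$
\int_\Omega|\iota(\zeta)-\iota(T\xi)|\,d\gamma\le s^{-2}\int_\Omega|\zeta-T\xi|^2d\gamma .
$$
Hence $\int|\zeta-T\xi|^2d\gamma\le CE$. Finally, $X\le3\int|\zeta-T\xi|\,d\gamma$, and the integrand is either zero or at least $s$. Both $X^2$ and $sX$ are therefore at most $CE$. ∎

**Proposition 4.2.** *For $q\in(1/2,1)$ and $(p,r)\in\{(3,2),(3,3)\}$, there is a hard family of size $\asymp n^{-q/2}$. For $p=r=2$, there is one of size $\asymp n^{-1/3}$.*

*Proof.* We use the two deterministic gadgets above. Since $\chi^2(\nu^0\|\nu^1)\le2/N^2$, Pinsker's inequality gives Condition 4 when $N\ge2\sqrt n$. The means differ by $O(1/N)$, and
$$
D=\frac1{2N}\sum_{i<N}(\zeta_{i+1}-\zeta_i)\xi_i^\top=O(s).
$$
It remains to find chains with $N\ge2\sqrt n$ and $1/N=o(s)$ that satisfy Condition 3.

*A snowflake.* For every $q\in(1/2,1)$ there is a von Koch curve $\Gamma$ in the unit disc with
$$
c_0|t-t'|^q\le|\Gamma(t)-\Gamma(t')|\le C_0|t-t'|^q\qquad(t,t'\in[0,1]);
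$$
see Assouad (1983). Among all paths from $\Gamma(0)$ to $\Gamma(1)$ with distinct vertices in $\{\Gamma(i/m):0\le i\le m\}$, choose one that minimizes the sum of squared steps. Minimality gives the second tautness condition, and every step has length at least $s=c_0m^{-q}$.

A step spanning $l$ indices costs at least $c_0^2(l/m)^{2q}$. Visiting the intermediate points costs at most $C_0^2\,l\,m^{-2q}$. Since $2q>1$, minimality bounds $l$ by a constant $l_0$. The chain is thus $(s,\Lambda)$-taut for a constant $\Lambda$, and $m/l_0\le N\le m$. Take $m=\lceil2l_0\sqrt n\rceil$.

After exchanging the planar coordinates if necessary, $\sum_i|\langle e_1,\zeta_{i+1}-\zeta_i\rangle|\ge Ns/2$. Let $\sigma_i$ be the sign of $\langle e_1,\zeta_{i+1}-\zeta_i\rangle$, chosen arbitrarily at zero. Then $D_{13}\ge s/4$, and $D_{33}=0$ if $r=3$.

*A spiral.* Let $N=\lceil2\sqrt n\rceil$, $t=N^{-2/3}/20$, and
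$$
\zeta_i=\Big(1+\frac{i}{100N}\Big)(\cos it,\ \sin it).
$$
For large $n$, the squared steps lie in $[0.99t^2,1.03t^2]$. Consider two points whose indices differ by $l$. If $2\le l\le\pi/t$, their squared distance is at least $4\sin^2(lt/2)\ge1.03\,lt^2$. If $l>\pi/t$, it is at least $(l/100N)^2\ge1.03\,lt^2$. So the chain is $(t/2,3)$-taut.

We have $\zeta_{i+1}-\zeta_i=tJ\zeta_i+o(t)$. The number of turns tends to infinity, so $N^{-1}\sum_i\zeta_i\zeta_i^\top\to bI$ for some $b\ge1/2$. Thus $D=\frac{bt}2J+o(t)$. ∎

### 4.2 Rings with hidden relays

In higher rank we use a stack of rings, each carrying alternating sources and sinks. A source can be matched backward, or forward through a *relay*, which is an atom common to both measures. Going forward is cheaper exactly when the relay is present.

Under one hypothesis every relay is present and all rings turn forward. Under the other, most relays are absent and all rings turn backward. With about $n\log n$ relays of suitably random masses, the samples cannot tell the two apart. Reversing the rings changes the cross-moment by the order of one step, although it changes the cost only by the order of a squared step.

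**Proposition 4.3.** *For $p=r\ge3$, there is a hard family of size $\asymp(n\log n)^{-1/r}$.*

The proof is in Appendix C. Propositions 3.3, 4.2 and 4.3 give all the lower bounds of Theorem 2.4 for $r\ge2$.

**Conclusion.** Structured penalties replace the ambient dimension by the rank $r_\lambda$. For $r_\lambda\ge3$, no estimator improves on the resulting worst-case exponent, even on instances with quadratic growth. The exponent at rank two remains undetermined, between $1/4$ and $1/3$, for the $\ell_1$ penalty and when $\min(d_x,d_y)=2$. Subpolynomial gaps also remain. Our hard instances are finitely supported, and we make no claim for classes of smooth densities or for a fixed entropic regularization. The upper bounds concern global minimizers, which alternating minimization need not find.

# Supplementary Material

## A Appendix for Section 2

A subscript $n$ denotes the empirical version of an object. Let $\mathcal S_r=\{\operatorname{rk}M\le r,\ \|M\|\le1\}$, and let $\hat M$ minimize $F_n$ on $\mathcal S_r$. If a minimizer $M^\star$ of $F$ lies in $\mathcal S_r$, then
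$$
F(\hat M)-F(M^\star)\le(h_n-h)(\hat M)-(h_n-h)(M^\star). \tag{1}
$$

We will also use a block reduction. Suppose that $\alpha$ and $\beta$ are supported on coordinate subspaces, and let $M'$ be $M$ with all entries outside the corresponding block set to zero. Then $h(M)=h(M')$ and $g(M)\ge g(M')$, so
$$
F(M)\ge F(M')+\tfrac12\|M-M'\|^2. \tag{2}
$$
Quadratic growth within the block, with $\kappa\le1/2$, therefore holds in every larger ambient dimension.

### A.1 Upper bounds for $r\ge2$, and proof of Corollary 2.5

Write $M\in\mathcal S_r$ as $V^\top U$, where $U$ and $V$ have $r$ rows and operator norm at most one. Then $h(M)$ is the maximal correlation between $U_\sharp\alpha$ and $V_\sharp\beta$ on the unit ball of $\mathbb R^r$.

In the Kantorovich dual, double conjugation makes both potentials convex and $1$-Lipschitz on $\mathbb R^r$. Let $\mathcal F$ be the class of such functions that vanish at zero. It follows that
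$$
\sup_{\mathcal S_r}|h_n-h|\le\sup_{\varphi\in\mathcal F,\,U}\Big|\int\varphi(Ux)\,d(\alpha_n-\alpha)\Big|+\sup_{\psi\in\mathcal F,\,V}\Big|\int\psi(Vy)\,d(\beta_n-\beta)\Big| .
$$

By Bronshtein (1976), $\mathcal F$ has metric entropy at most $C_rt^{-r/2}$ at scale $t$, in the uniform norm on the ball. The class $\{\langle u,\cdot\rangle:|u|\le1\}$ has entropy at most $Ct^{-2}$ in $L^2(\alpha_n)$. This follows from Sudakov's inequality, since $\mathbb E|n^{-1/2}\sum_i Z_ix_i|\le1$ for independent standard Gaussians $Z_i$.

Approximating first $\varphi$ and then the rows of $U$, we find that $\{\varphi\circ U\}$ has entropy at most $C_r(t^{-r/2}+t^{-2})$ in $L^2(\alpha_n)$. Symmetrization and Dudley's bound give
$$
\mathbb E\sup_{\mathcal S_r}|h_n-h|\le C_r\inf_{0<u<1}\Big(u+n^{-1/2}\int_u^2(t^{-r/4}+t^{-1})\,dt\Big)\le C_r\begin{cases}n^{-2/r},&r\ge5,\\ n^{-1/2}\log n,&r\le4.\end{cases}
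$$

With (1) and quadratic growth, this proves the upper bounds for $r\ge2$. With (1) and Proposition 2.2, it proves the upper bound in Corollary 2.5. The lower bound in the corollary follows from Theorem 2.4, because the expected excess objective on $\mathcal P_r(\kappa)$ is at least $\kappa(\mathbb E\|\hat M-M^\star\|)^2$. ∎

### A.2 Rank one

**Upper bound.** Let $\Delta$ be the sum of
$$
\sup_A\Big(|(\alpha_n-\alpha)(A)|+\Big|\int_Ax\,d(\alpha_n-\alpha)\Big|\Big)
$$
and its analogue for $\beta$. Here $A$ ranges over open and closed halfspaces, including the trivial ones. The maximal inequality for VC classes (van der Vaart and Wellner, 1996) gives $\mathbb E\Delta\le C\sqrt{(d_x+d_y)/n}$.

Fix $|v|=1$. Let $f_{u,t}$ be a threshold function $\mathbf 1_{\langle u,x\rangle>z}+\vartheta\mathbf 1_{\langle u,x\rangle=z}$, with $\vartheta\in[0,1]$, whose $\alpha$-mean is $t$. Couple $\langle u,x\rangle$ and $\langle v,y\rangle$ monotonically, with $x$ and $y$ conditionally independent given the common quantile level. This plan attains $h(vu^\top)$. Hence a subgradient of $u\mapsto h(vu^\top)$ is
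$$
\int x\langle v,y\rangle\,d\pi=-\int x\,d\alpha+\int_{-1}^1\int x\,f_{u,t(b)}(x)\,d\alpha\,db,\qquad t(b)=\beta\{\langle v,y\rangle>b\}.
$$

Let $f=f_{u,t(b)}$, and let $f'$ be its empirical counterpart. Two threshold functions in the same direction are pointwise ordered. Thus $\int|f'-f|\,d\alpha=|\int(f'-f)\,d\alpha|\le2\Delta$, and $|\int xf'd\alpha_n-\int xf\,d\alpha|\le3\Delta$. The empirical and population subgradients differ by at most $7\Delta$.

It follows that $(h_n-h)(vu^\top)$ is $7\Delta$-Lipschitz in $u$. By symmetry and homogeneity, it is $7\Delta|u|$-Lipschitz in $v$.

Write $\hat M=vu^\top$ and $M^\star=v'u'^\top$, with $|v|=|v'|=1$ and $\langle v,v'\rangle\ge0$, and let $e=\|\hat M-M^\star\|$. Projecting orthogonally to $v'$ gives $|u||v-v'|\le\sqrt2e$. Then $|u-u'|\le(1+\sqrt2)e$. By (1), $\kappa e^2\le28\Delta e$, which proves the bound.

**Lower bound.** By (2), we may work in dimension one. Take $\alpha=t\delta_1+(1-t)\delta_0$ and $\beta=\delta_1$, with $t$ in a small closed interval just below $1$. Then $F(M)=M^2/2-tM+\lambda g(M)$. Its minimizer is $t-\lambda$ for the norms and $t$ for the rank, with quadratic growth uniformly in $t$. Estimating it amounts to estimating a Bernoulli parameter, which has minimax error of order $n^{-1/2}$. ∎

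## B Appendix for Section 3

By (2), we may assume that $(d_x,d_y)=(p,r)$. When $g=\ell_{1,2}$ and $p=r+1$, we first exchange the roles of the two spaces, so that $g$ becomes the sum of row norms. Write $R=\frac12\|\cdot\|^2+\lambda g$ and $P=\operatorname{prox}_{\lambda g}$.

### B.1 A base instance

**Lemma B.1.** *Under the assumptions of Proposition 3.3, there are points $x_0,\dots,x_r$ and $y_0,\dots,y_r$ in the open unit balls, and positive weights $w_1,\dots,w_r$ summing to one, with the following properties. Set*
$$
\alpha_0=\sum_{i\ge1}w_i\delta_{x_i},\qquad\beta_0=\sum_{i\ge1}w_i\delta_{y_i},\qquad C_0=\sum_{i\ge1}w_iy_ix_i^\top .
$$

*(a) The objective $F_0$ of $(\alpha_0,\beta_0)$ has the unique minimizer $M_0=P(C_0)$, whose first $r$ columns are linearly independent.*

*(b) Every cycle of at least two distinct indices $i_l\in\{0,\dots,r\}$ satisfies $\sum_l\langle M_0x_{i_l},y_{i_l}-y_{i_{l+1}}\rangle>0$.*

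*(c) The function $g$ is convex near $M_0$. Near $C_0$, the map $P$ is single-valued and $1$-Lipschitz. Either it is bi-Lipschitz there, or $g=\ell_1$, $p=r$ and $P(C)=\operatorname{diag}(C)-\lambda I$.*

*Proof.* We construct $x_i=y_i\in\mathbb R^r$. If $p=r+1$, we then append a zero coordinate to each $x_i$. This preserves (a) by (2), and it preserves (b). Both properties are also preserved by exchanging the spaces.

*The $\ell_1$, nuclear and rank penalties.* Since $r\theta<1$, we can choose distinct weights $w_i>\theta$ and a number $a\in(\theta,\min w_i)$. Let $x_0=0$ and $x_i=\sqrt{a/w_i}\,e_i$. Both second-moment matrices equal $aI$, so every $C=C(\pi)$ has operator norm at most $a$.

We have $\min F_0=-\max_\pi R^*(C(\pi))$. In the three cases, the conjugate $R^*(C)$ equals
$$
\tfrac12\sum_{i,l}(|C_{il}|-\lambda)_+^2,\qquad\tfrac12\sum_i(\sigma_i(C)-\lambda)_+^2,\qquad\sum_i\big(\tfrac12\sigma_i(C)^2-\lambda\big)_+ .
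$$
Each is at most $R^*(aI)\|C\|^2/(ra^2)$ when $\|C\|_{\rm op}\le a$, and $R^*(aI)>0$. A maximizer must therefore make $C/a$ orthogonal.

The entries of $C/a$ are $\pi_{il}/\sqrt{w_iw_l}\ge0$, so it is then a permutation matrix. Since $\pi_{il}\le\min(w_i,w_l)$ and the weights are distinct, it is the identity. Thus $M_0=P(aI)=bI$ with $b>0$, which proves (a). The sum in (b) equals $\frac b2\sum_l|x_{i_l}-x_{i_{l+1}}|^2$.

*The $\ell_{1,2}$ penalty.* Since $\lambda\sqrt r<1$, we can choose $u$ with equal positive entries and $\lambda\sqrt r<|u|^2<1$. Let $w_i=1/r$, $x_0=u$ and $x_i=u+\eta\,i\,e_i$, with $\eta>0$ small.

Every coupling has $C(\pi)=uu^\top+O(\eta)$. Every minimizer is therefore $M=b\,uu^\top+O(\eta)$, where $b=1-\lambda\sqrt r/|u|^2>0$. For such an $M$, the sum in (b) equals
$$
\eta^2\Big(\frac b2\sum_l(i_l-i_{l+1})^2u_1^2+O(\eta)\Big)>0 .
$$
So the diagonal plan is the only optimal plan for $M$, and $M=P(C_0)$.

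The matrix with columns $x_1,\dots,x_r$ is $u_1\mathbf 1\mathbf 1^\top+\eta\operatorname{diag}(1,\dots,r)$, which is positive definite. Hence $C_0$ is invertible. So is $M_0$, which is $C_0$ times a positive diagonal matrix.

*Property (c).* The rank is constant near $M_0$. For this penalty $P$ is the identity near $C_0$, as it is whenever $\lambda=0$. The nuclear and group norms are $C^2$ near $M_0$, so $P$ has the Lipschitz local inverse $M\mapsto M+\lambda\nabla g(M)$. For $\ell_1$ with $\lambda>0$, soft thresholding near $aI$ gives the stated formula. ∎

### B.2 Proof of Proposition 3.3

**Embedding the gadget.** Set $B=I+e_je_1^\top$ in the $\ell_1$ case of Lemma B.1(c), and $B=I$ otherwise. For $M$ near $M_0$, let $A(M)$ be the inverse of $B^\top M$ if $p=r$. If $p=r+1$, append the row $e_p^\top$ before inverting. In both cases $B^\top MA(M)=Q$.

Given a gadget $G=(\mu,\nu)$, a matrix $A$ and $\rho,\tau>0$, define
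$$
\alpha=(1-\tau)\alpha_0+\tau(x_0+\rho A\,\cdot)_\sharp\mu,\qquad
\beta=(1-\tau)\beta_0+\tau(y_0+\rho B\,\cdot)_\sharp\nu .
$$
Each measure has $r+1$ clusters, indexed by $0,\dots,r$, and corresponding clusters have equal masses.

Choose a small closed ball $\mathcal N$ around $M_0$, on which $g$ is convex and $A(\cdot)$ is defined. Take $\mathcal N$ and $\rho$ so small that, for $A\in A(\mathcal N)$, the supports lie in the unit balls and the inequalities (b) persist for every $M\in\mathcal N$ and every choice of points in the clusters.

For $M\in\mathcal N$, every optimal plan then matches each cluster with its counterpart. Indeed, any flow between different clusters contains a cycle, and (b) strictly improves on that cycle.

**Choosing the coordinates.** For a gadget $G$ that is stable at $\gamma^\star$, put
$$
\bar C_G(A)=(1-\tau)C_0+\tau\int(y_0+\rho B\zeta)(x_0+\rho A\xi)^\top d\gamma^\star .
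$$
This matrix is within $2\tau$ of $C_0$. Fix a reference gadget $G_{\rm ref}\in\mathcal G^0$. For small $\tau$, the continuous map $M\mapsto P(\bar C_{G_{\rm ref}}(A(M)))$ sends $\mathcal N$ into itself. By Brouwer's theorem, it has a fixed point $M_c$.

We use $A=A(M_c)$ for all gadgets. For $G\in\mathcal G^0\cup\mathcal G^1$, write $\bar C_G=\bar C_G(A)$ and $M_G=P(\bar C_G)\in\mathcal N$. Condition 2 gives $\|M_G-M_c\|\le C\tau K\delta$ for large $n$. With $\tau$ small in terms of $K$, we get
$$
\|B^\top(M_G-M_c)A\|\le\delta/(2K). \tag{3}
$$

**Growth inside $\mathcal N$.** For $M\in\mathcal N$, let $E=B^\top(M-M_c)A$. The cluster decomposition gives
$$
h(M)=\langle M,\bar C_G\rangle+\tau\rho^2\max_\gamma\langle Q+E,\ C(\gamma)-C(\gamma^\star)\rangle .
$$
The excess cost of $\gamma$ equals $-2\langle Q,C(\gamma)-C(\gamma^\star)\rangle$. By stability, the maximum is at most
$$
\sup_{X\ge0}\Big(\|E\|X-\frac{X^2+\delta X}{2K}\Big)=\frac K2\Big(\|E\|-\frac\delta{2K}\Big)_+^2 .
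$$
Together with (3), this yields
$$
0\le h(M)-\langle M,\bar C_G\rangle\le C\tau K\|M-M_G\|^2 .
$$
The function $R-\langle\cdot,\bar C_G\rangle$ is $1$-strongly convex on $\mathcal N$ and is minimized at $M_G$. For small $\tau$, it follows that $F(M)-F(M_G)\ge\frac14\|M-M_G\|^2$ on $\mathcal N$.

**Growth outside $\mathcal N$.** By (a), lower semicontinuity and quadratic growth at infinity, there is $c_1>0$ with
$$
F_0(M)-F_0(M_0)\ge c_1(1+\|M\|^2)\qquad(M\notin\mathcal N).
$$
Each marginal has moved by at most $2\tau$ in the distance $W_1$, so $|F(M)-F_0(M)|\le4\tau\|M\|$. Also $F(M_G)\le F(M_0)$ and $\|M_0\|,\|M_G\|\le1$. For $\tau\le c_1/16$, we obtain
$$
F(M)-F(M_G)\ge\tfrac{c_1}2(1+\|M\|^2)\ge\tfrac{c_1}4\|M-M_G\|^2 .
$$
Thus $(\alpha,\beta)\in\mathcal P_r(\kappa_0)$ with $M^\star=M_G$, where $\kappa_0=\min(1,c_1)/4$ does not depend on $K$.

**Separation.** For $G'\in\mathcal G^1$ and $G\in\mathcal G^0$,
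$$
\bar C_{G'}-\bar C_G=\tau\rho^2BDA^\top+o(\delta).
$$
If $P$ is bi-Lipschitz, Condition 3 gives $\|M_{G'}-M_G\|\ge c\delta$. In the $\ell_1$ case, $M_c$ is diagonal and $A^\top=B^{-1}M_c^{-1}$. Hence
$$
(BDA^\top)_{jj}=(D_{1j}+D_{jj})/(M_c)_{jj}.
$$
Since $P$ preserves differences of diagonal entries, the same bound holds.

**Testing.** The embedding does not depend on $G$, so samples from $(\alpha,\beta)$ can be simulated from samples from $(\mu,\nu)$. Given an estimator, decide between the hypotheses according to which set $\{M_G:G\in\mathcal G^\omega\}$ is closer to it. By Condition 4, the two error probabilities sum to at least $1/2$. Since $\mathbb P(G^\omega\in\mathcal G^\omega)\to1$, some $G\in\mathcal G^0\cup\mathcal G^1$ has
$$
\mathbb P\big(\|\hat M-M_G\|\ge c\delta/2\big)\ge1/5
$$
for large $n$. ∎

## C Appendix for Section 4

This appendix proves Proposition 4.3.

### C.1 Relay masses

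**Lemma C.1.** *For $H\ge13$ and $L\ge1$, there are random variables $U^0,U^1$ in $[0,2HL^2]$ that have the same first $L$ moments and satisfy*
$$
U^1\ge1,\qquad\mathbb P(U^0>0)\le13/H,\qquad\bar u:=\mathbb EU^0\le13 .
$$

*Proof.* Take the nodes $1$, $H$ and $2Hi^2$ for $1\le i\le L$. Let $\ell_t$ be the value at zero of the Lagrange basis polynomial of the node $t$. Then $f(0)=\sum_t\ell_tf(t)$ for every polynomial of degree at most $L$.

We have $\ell_1>0$ and
$$
|\ell_H|=\frac1{H-1}\prod_{i\le L}\frac{2i^2}{2i^2-1}\le\frac3{H-1},\qquad
|\ell_{2Hi^2}|=\frac{1}{(2Hi^2-1)(2i^2-1)}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}.
$$
The last factor is at most $2$. Therefore $\sum_{t>1}t|\ell_t|\le6+4\sum_ii^{-2}\le13$.

The measures $\delta_0+\sum_{\ell_t<0}|\ell_t|\delta_t$ and $\sum_{\ell_t>0}\ell_t\delta_t$ have the same moments of orders $0,\dots,L$, and their common mass is at least one. Normalize them to obtain the laws of $U^0$ and $U^1$. ∎

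### C.2 The gadgets

Let $s=2\pi/(11k)$, with $k$ a large integer. For each point $w$ of a grid of spacing $10s$ in the cube $e_1+[0,1/(100r)]^{r-1}\subset\mathbb R^{r-1}$, consider the ring
$$
\{(w_1\cos\vartheta,\ w_1\sin\vartheta,\ w_2,\dots,w_{r-1}):\vartheta\in\mathbb R\}.
$$
A *cell* is a pair $i=(w,l)$ with $l\in\mathbb Z/k\mathbb Z$. It contains a sink $b_i$, a source $a_i$ and a relay $z_i$, at the angles $11ls$, $(11l+5)s$ and $(11l+8)s$. There are $m\asymp s^{-r}$ cells.

Under hypothesis $\omega$, draw independent copies $U_i$ of $U^\omega$, and set
$$
\tilde\mu=\sum_i(\delta_{a_i}+U_i\delta_{z_i}),\qquad\tilde\nu=\sum_i(\delta_{b_i}+U_i\delta_{z_i}).
$$
The gadget $(\mu,\nu)$ is obtained by dividing by $Z=\sum_i(1+U_i)$.

The constant $H=H(r)$ is fixed in §C.3. Take $L=\lceil2\log n\rceil$, and let $k$ be minimal subject to $m\ge16e^2HLn$. Then $m\asymp n\log n$ and $s\asymp(n\log n)^{-1/r}$. We verify Definition 3.2 with $\delta=s$ and $j=2$.

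### C.3 Routes and cycles

A *route* goes from a source to a sink through distinct relays of positive mass, possibly none. Its cost is the sum of the squared lengths of its hops, in units of $s^2$. For small $s$, the routes from $a_i$ are of three kinds.

- The *backward* route $a_i\to b_i$ has cost in $[24.9,25.6]$.
- The *forward* route, through $z_i$ to the next sink on the ring, has cost in $[17.9,18.4]$.
- Every other route has cost at least $35$. Indeed, it contains a hop between rings or a hop of angle at least $6s$.

Write the angle of a hop as $ts\in(-\pi,\pi]$. Then $t=0$ or $|t|\ge3$, and the hop costs at least $4\sin^2(ts/2)/s^2\ge2.9|t|$. If $\Theta$ is the sum of the numbers $t$ along a route, the route therefore costs at least $2.9|\Theta|$. Moreover, $\Theta\equiv6\pmod{11}$.

It follows that every non-backward route satisfies
$$
\text{cost}\ge22-\Theta,\qquad\text{cost}\ge\Theta+5. \tag{4}
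$$
For the first inequality, treat separately the forward route, the other routes with $\Theta\ge-5$, and those with $\Theta\le-16$. For the second, average the lower bounds $17.9$ and $2.9|\Theta|$.

A *cycle of length $N\ge1$* consists of distinct cells $i_1,\dots,i_N$ and non-backward routes from $a_{i_l}$ to $b_{i_{l+1}}$, where $i_{N+1}=i_1$.

**Lemma C.2.** *For a sufficiently large $H=H(r)$, under hypothesis $0$ and with probability tending to one, every cycle of length $N$ has total cost at least $27N$.*

*Proof.* Call a cell *open* if $U_i>0$, and put $d(i,i')=|a_i-a_{i'}|/s$. The sources are $9s$-separated, so $\sum_{i'}e^{-d(i,i')}\le S$ for a constant $S=S(r)$.

Consider sequences of $N$ distinct cells with $\sum_{l<N}d(i_l,i_{l+1})\le27N$. There are at most $m\,e^{27N}S^N$ of them. A given one has more than $2N/5$ open cells with probability at most $2^N(13/H)^{2N/5}$.

Choose $H$ so that $2e^{27}S(13/H)^{2/5}\le1/2$. With probability at least $1-2m2^{-k/3}\to1$, no such sequence with $N\ge k/3$ has more than $2N/5$ open cells. We work on this event.

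Suppose that a cycle has total cost below $27N$. Since it closes up, $\sum_l(\Theta_l+5)$ is a multiple of $11k$. If this sum were nonpositive, the first inequality in (4) would give a cost of at least $27N$. So the sum is at least $11k$. The second inequality in (4) gives $27N>11k$, and thus $N\ge k/3$.

Every hop has length at least $2.9s$, and $|a_i-b_i|\le5.1s$. Hence $d(i_l,i_{l+1})$ is at most the cost of the $l$-th route. At most $2N/5$ cells of the cycle are therefore open, and a forward route can only start in an open cell. The total cost is at least $(\frac25\cdot17.9+\frac35\cdot35)N>27N$, a contradiction. ∎

### C.4 Stability

Call the backward routes *standard* under hypothesis $0$, and the forward routes *standard* under hypothesis $1$. The forward routes are feasible under hypothesis $1$ because $U_i\ge1$. Let $Z\gamma^\star$ send one unit along each standard route and leave the remaining relay mass in place.

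Let $\gamma$ be any coupling. Off the diagonal, $Z\gamma$ is a flow with unit supplies at the sources, unit demands at the sinks, and conservation at the relays. Decompose it into weighted routes and circuits of relays.

Let $u_i$ be the total weight of the nonstandard routes leaving $a_i$. Let $Z\gamma^+$ be the sum of the nonstandard routes and the circuits. Let $Z\gamma^-$ be the sum of the standard routes with weights $u_i$. Off the diagonal, $\gamma-\gamma^\star=\gamma^+-\gamma^-$.

We claim that
$$
\operatorname{cost}(\gamma^+)\ge1.05\operatorname{cost}(\gamma^-).
$$
Under hypothesis $1$, this follows by comparing $24.9$ with $18.4$. Under hypothesis $0$, the nonstandard routes entering $b_i$ also have total weight $u_i$. These routes therefore form a circulation on the cells, which decomposes into cycles. On the event of Lemma C.2, the claim follows by comparing $27$ with $25.6$.

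If $E$ is the excess cost of $\gamma$, the claim gives $\operatorname{cost}(\gamma^++\gamma^-)\le41E$. Furthermore,
$$
C(\gamma)-C(\gamma^\star)=\int(\zeta-\xi)\xi^\top d(\gamma^+-\gamma^-),
$$
so $X\le2\int|\zeta-\xi|\,d(\gamma^++\gamma^-)$. The measure $\gamma^++\gamma^-$ has mass at most $2$, and all its hops are longer than $s$. Thus $X^2+sX\le CE$, which is Condition 1.

### C.5 Cross-moments

Let $\mathcal G^\omega$ consist of the gadgets arising under hypothesis $\omega$ for which
$$
\Big\|\frac1m\sum_i(U_i-\bar u)f(z_i)\Big\|\le s^{5/4}\qquad\text{for }f(z)=1,\ z,\ zz^\top .
$$
For $\omega=0$, we also require the conclusion of Lemma C.2. We have $\operatorname{Var}U_i\le26HL^2$ and $L/\sqrt m=o(s^{5/4})$, because $r\ge3$. Chebyshev's inequality gives $\mathbb P(G^\omega\in\mathcal G^\omega)\to1$.

On these sets, the first and second moments of $\mu$ and $\nu$ are within $o(s)$ of deterministic values that do not depend on $\omega$.

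A standard hop of angle $ts$ from $\xi$ has displacement $tsJ\xi+O(s^2)$. The average of $J\xi\xi^\top$ over the sources of a ring, or over its relays, is $w_1^2J/2$. The standard routes have total angle $t_\omega s$, with $t_0=-5$ and $t_1=6$. If $\bar w$ denotes the average of $w_1^2$ over the rings, then
$$
C(\gamma^\star)=\int\xi\xi^\top d\mu+\frac{t_\omega\bar w\,s}{2(1+\bar u)}J+o(s).
$$
Since $1\le\bar w\le1.03$ and $0\le\bar u\le13$, Conditions 2 and 3 hold.

### C.6 Indistinguishability

Given the masses $U_i$, observe independent Poisson processes with intensities $(2n/m)\tilde\mu$ and $(2n/m)\tilde\nu$. Since $Z\ge m$, each has at least $n$ points with probability $1-o(1)$, uniformly in the masses. Its first $n$ points, in random order, are then an independent sample from $\mu$ or $\nu$. It suffices to compare the two Poisson experiments.

The counts at sources and sinks have the same law under both hypotheses. At relay $i$, the sum of the two counts is a sufficient statistic. It is Poisson with mean $4nU_i/m\le v:=L/(2e^2)$, and these sums are independent across relays.

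Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ cancel by Lemma C.1. The total variation distance at one relay is therefore at most
$$
\sum_{l>L}\frac{(2v)^l}{l!}\le\sum_{l>L}e^{-l}\le e^{-L}.
$$
Summing over the relays gives $me^{-L}\to0$. This proves Condition 4 for large $n$, and completes the proof of Proposition 4.3. ∎
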